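# Lifted Integration with Linear Arithmetic: Dichotomies for Unary Universal Theories and Self-Join-Free Clauses under Object-Specific Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration extends weighted model counting to continuous variables. Its first-order version, introduced by Feldstein and Belle, exploits relational structure, but their algorithm admits only atoms that compare one attribute with a constant. Atoms that connect different objects, such as $\text{income}(x)+\text{income}(y)\le c$, were left open. We study arbitrary linear arithmetic when each object or tuple has its own piecewise polynomial weight function, and we prove two dichotomies. For every fixed universal theory over unary symbols, and for every fixed self-join-free clause over symbols of any arity, the integral is either computable exactly in polynomial time or #P-hard. It is decidable which case holds. Apart from the classical obstacle of non-hierarchical clauses, the only source of hardness is arithmetic that simulates an equality test on arbitrarily many values. The algorithms allow any number of logical variables and attributes, and they apply in particular to symmetric weights. The hardness results need object-specific weights.

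## 1 INTRODUCTION

Lifted inference uses the first-order form of a probabilistic model to avoid exponential computations on its grounding. For discrete models it has been studied in two settings. In the *symmetric* setting all ground atoms of a predicate have the same weight, and two-variable logic is tractable [Van den Broeck et al., 2014]. In the *asymmetric* setting every ground atom has its own weight [Gribkoff et al., 2014]. This is the setting of probabilistic databases, where dichotomy theorems determine the complexity of each individual query in a large class [Dalvi and Suciu, 2007a, 2012].

Weighted model integration (WMI) adds real variables and arithmetic constraints to weighted model counting [Belle et al., 2015]. Feldstein and Belle [2021] defined weighted first-order model integration (WFOMI) and asked which hybrid first-order theories can be lifted. They treated symmetric weights and atoms of the form $f(\mathbf x)\bowtie c$, and they named arithmetic over several function terms as an open direction.

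Such arithmetic changes the problem substantially. A threshold atom divides the objects into finitely many classes, so counting arguments still apply. An atom that mentions two objects can constrain every pair of real variables in the grounding. The integral then no longer factors over the objects.

**Results** We work in the asymmetric setting, with piecewise polynomial weights of bounded support, each depending on the attributes of one object or tuple. First, we classify all universal theories of linear arithmetic over unary symbols (Theorem 1). Second, we classify all self-join-free clauses over symbols of any arity (Theorem 2), which extends the dichotomy of Dalvi and Suciu [2007a] to continuous attributes and linear arithmetic. Third, we show that both classifications are decidable. The tractable cases compile into circuits that can be integrated exactly. They include the open example above and its analogues with any number of variables (Corollary 1). To our knowledge these are the first sentence-by-sentence dichotomies for asymmetric WFOMI.

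Section 2 gives the definitions and Section 3 works through examples. Section 4 states the dichotomies and develops the algorithms, and Section 5 treats hardness and decidability. Sections 6 and 7 discuss related work and conclude. Complete proofs are in the appendix.

## 2 PRELIMINARIES

A set is *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients. We identify an *atom* with the affine form that it compares with zero. Linear real arithmetic is decidable and has quantifier elimination, so every set definable in it is semilinear.

Logical variables range over a domain $[n]=\{1,\dots,n\}$ of objects, and function symbols take real values. We read a Boolean atom $R(\mathbf x)$ as $r(\mathbf x)>0$ for a function symbol $r$ used in no other way. Hence all ground variables are real.

### 2.1 TWO FRAGMENTS

A **unary universal theory** is a sentence $\forall x_1\dots\forall x_k\,\psi$, where $\psi$ is a quantifier-free formula of linear arithmetic over $d$ unary function symbols. Each object $i$ has a *block* $z_i\in\mathbb R^d$ of ground variables. The *violation set* $P\subseteq(\mathbb R^d)^k$ is the set on which $\psi$ fails. A finite family of points is *consistent* if no $k$-tuple of its members, with repetitions allowed, lies in $P$. We write $x=y$ for $f(x)=f(y)$, where $f$ is any real attribute, since the two agree almost everywhere.

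A **self-join-free clause** is a sentence
$$\forall\mathbf x\ \neg\big(R_1(\mathbf x_1)\wedge\dots\wedge R_m(\mathbf x_m)\wedge\varphi\big).$$
The *guards* $R_i$ are distinct predicates, each $\mathbf x_i$ is a tuple of distinct variables, and every variable occurs in a guard. The formula $\varphi$ is quantifier-free linear arithmetic over terms $f(\mathbf x_i)$, where each symbol $f$ is always applied to the same $\mathbf x_i$. Thus the clause is the negation of a conjunctive query with an arithmetic condition.

We group the symbols whose arguments form the same set of variables. Each assignment to these variables gives one block of ground variables. The violation set $P$ has one coordinate per symbol and consists of the points at which the guards and $\varphi$ are true.

The clause is *hierarchical* if, for any two variables, the sets of guards containing them are nested or disjoint. In that case the variables are the non-root nodes of a rooted tree $T$, such that each $\mathbf x_i$ consists of the variables on the path from the root to some node. We attach the corresponding symbols to that node. Every leaf carries a guard.

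The *ground tree* has a node for each node of $T$ and each assignment to the variables on its path. Its nodes $v$ carry the blocks $z_v$, which may be empty. For a unary theory, the ground tree is a root whose children are the $n$ objects.

### 2.2 ASYMMETRIC WEIGHTED FIRST-ORDER MODEL INTEGRATION

**Definition 1** (Asymmetric WFOMI). *Fix a sentence $\Delta$. The input is $n$ and a weight function $w_v$ for every block $z_v$. The output is*
$$\mathrm{WFOMI}(\Delta,w)=\int \mathbf 1[z\models\Delta]\ \prod_v w_v(z_v)\,dz .$$
*Each $w_v$ is a sum of rational polynomials restricted to bounded rational polytopes, with degrees written in unary.*

If the $w_v$ are densities, this is the probability of $\Delta$. Symmetric weights are the special case in which corresponding blocks share one fixed function. Polynomial time for Definition 1 therefore implies domain-liftability for such weights. Hardness is always under polynomial-time Turing reductions.

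## 3 MOTIVATING EXAMPLE

Suppose the income of person $i$ has density $f_i$ and distribution function $F_i$. Consider
$$\forall x\forall y:\ x\ne y\Rightarrow \text{income}(x)+\text{income}(y)\le c .$$
The grounding constrains every pair of incomes. However, the other people become independent once we condition on who earns most and on how much. The probability is
$$\sum_i\int f_i(s)\prod_{j\neq i}F_j\big(\min(s,c-s)\big)\,ds. \tag{1}$$

Now consider
$$\forall x\forall y:\ \text{diabetes}(x)\wedge\neg\text{diabetes}(y)\Rightarrow|\text{BMI}(x)-\text{BMI}(y)|\ge1. \tag{2}$$
A diabetic with BMI near $3i$ conflicts with a non-diabetic with BMI near $3j$ exactly when $i=j$. The arithmetic thus tests equality of arbitrarily many values, and we will see that this makes (2) #P-hard. If the rule is restricted to values in $[10,45]$, it becomes tractable.

Bounded ranges do not always help. Replace the conclusion of (2) by $\text{age}(x)\ge\text{age}(y)\vee\text{BMI}(x)\ge\text{BMI}(y)$. A diabetic at $(i,-i)$ conflicts with a non-diabetic at $(j+\frac12,-j+\frac12)$ exactly when $i=j$. This configuration can be scaled into any box, so the rule is hard on every box.

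The boundary therefore depends on the geometry of the violation set.

## 4 LIFTED WMI WITH ARITHMETIC

### 4.1 THE DICHOTOMIES

The next two definitions express the equality test in the two fragments.

**Definition 2** (Matching). *For a unary universal theory, a matching of length $N$ is a finite family of points, divided into a background $B$ and pairs $\{p_1,t_1\},\dots,\{p_N,t_N\}$, with the following property. A subfamily containing $B$ is inconsistent if and only if it contains one of the pairs.*

For a hierarchical clause, a *cut* is a set of nodes of $T$ that contains the root and is closed under parents. Its *branches* $C_0,\dots,C_s$ are the maximal subtrees outside it, in any order. We write a point as $(c;y^0,\dots,y^s)$, where $c$ holds the coordinates on the cut and $y^b$ those on $C_b$.

**Definition 3** (Join). *A join of length $N$ consists of a cut with at least two branches and points $(c;y_i^0,\dots,y_i^s)\in P$ for $i\in[N]$, all with the same $c$, such that*
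$$(c;y^0_{i_0},y^1_{i_1},\dots,y^s_{i_s})\in P\ \Longrightarrow\ i_0=i_1 .$$

A matching or join is *robust* if it remains one under all sufficiently small perturbations of its entries.

**Theorem 1.** *Let $\Delta$ be a unary universal theory. If its robust matchings have bounded length, then asymmetric WFOMI for $\Delta$ is computable exactly in polynomial time. Otherwise it is #P-hard. Given $\Delta$, it is decidable which case holds.*

**Theorem 2.** *Let $\Delta$ be a self-join-free clause whose violation set has nonempty interior. If $\Delta$ is hierarchical and its robust joins have bounded length, then asymmetric WFOMI for $\Delta$ is computable exactly in polynomial time. Otherwise it is #P-hard, even when all ground variables are independent with piecewise constant densities. Given $\Delta$, it is decidable which case holds.*

If the violation set of a clause has empty interior, the clause holds almost everywhere and the integral factors over the blocks.

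The theorems yield tractable classes that can be recognised syntactically.

**Corollary 1.** *Asymmetric WFOMI takes polynomial time for:*

*(a) conjunctions of unary sentences of the form "for all distinct $x_1,\dots,x_k$, if each $x_j$ satisfies a semilinear condition on its own attributes, then one given linear inequality holds";*

*(b) hierarchical self-join-free clauses in which $\varphi$ is a disjunction of conjunctions of inequalities, with at most one inequality per conjunction involving more than one block.*

Part (a) covers the income example. It also covers (2) on $[10,45]$: divide the range into intervals of length $1/2$, and on each pair of intervals at most one inequality matters.

### 4.2 KNOWLEDGE COMPILATION

Our circuits generalise (1). Each term conditions on a few blocks and then factors over the children of a ground node. Let $\mathrm{sub}(v)$ consist of $v$ and its descendants. A *step function* is a rational linear combination of indicators of semilinear sets.

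**Definition 4** (Circuit). *For a ground node $v$ and a set $S$ of ground nodes, a $(v,S)$-circuit is an expression*
$$E=\sum_j c_j\prod_{v'\text{ child of }v}E_{j,v'} .$$
*Each term has a set $S_j$ with $S\cup\{v\}\subseteq S_j\subseteq S\cup\mathrm{sub}(v)$. The factor $c_j$ is a step function of the blocks in $S_j$, and $E_{j,v'}$ is a $(v',S_j)$-circuit. The width is the largest size of a set $S_j$ at any level.*

**Lemma 1.** *Fix the height of the ground tree and the dimensions of the blocks.*

*(a) Polynomial-size circuits of bounded width are closed, in polynomial time, under linear combinations of polynomially many circuits and products of boundedly many.*

*(b) The weighted integral of a $(\mathrm{root},\emptyset)$-circuit of bounded width is computable exactly in polynomial time.*

We say that $\Delta$ *compiles* if, given $n$ in unary and a rational $H$, one can construct in polynomial time a $(\mathrm{root},\emptyset)$-circuit of bounded width that equals $\mathbf 1[z\models\Delta]$ almost everywhere on $\{\|z\|_\infty\le H\}$. One circuit then serves all weights supported in that box.

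### 4.3 COMPILING UNARY THEORIES

**Theorem 3.** *A unary universal theory whose robust matchings have bounded length compiles.*

The construction removes objects one at a time, by moving each onto another object and recording the changes in the truth value along the way. Each change can be attributed to a pair of objects, on which we condition before repeating the process. If a term survived many repetitions, its pairs would contain a long matching. Hence the recursion has bounded depth.

### 4.4 COMPILING HIERARCHICAL CLAUSES

Let $u$ be a child of the root of $T$, let $T_u$ be its subtree, and let $T'=T\setminus T_u$. An *instance* of $T'$ is a finite rooted tree $D$ whose nodes are labelled by nodes of $T'$, respecting the root and parents, and carry values of the appropriate dimensions. An *embedding* chooses one node of $D$ for each label, respecting parents. We identify an embedding with its values when testing membership in $P$.

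The values on $T_u$ that $D$ forbids form the set
$$F(D)=\{p:\ (e,p)\in P\text{ for some embedding }e\text{ in }D\}.$$

**Lemma 2.** *If the joins of $P$ have bounded length, there is an $M$ such that every instance $D$ has a subinstance $D'$ with at most $M$ nodes and $F(D')=F(D)$.*

The subinstance need not be unique, so we cannot sum over its possible choices. We use a canonical description of $F(D)$ instead. The *germ* of a semilinear set $F$ at $p$ is
$$\{\delta:\ p+\varepsilon\delta\in F\text{ for all small }\varepsilon>0\}.$$
We call $p$ a *vertex* of $F$ if this germ is not invariant under translation along any line.

**Lemma 3.** *A bounded semilinear set is determined by its vertices and its germs at those vertices.*

Whether a candidate point is a vertex of $F(D)$ can be tested by queries on the smaller tree $T'$. Inclusion–exclusion over the boundedly many true vertices then gives the following result.

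**Theorem 4.** *A hierarchical self-join-free clause whose robust joins have bounded length compiles.*

## 5 WHEN IS LIFTING IMPOSSIBLE?

A reduction must construct long matchings and joins efficiently. We obtain this construction and decidability from the same lemma.

A *scheme* is a condition on sequences $Y_1,\dots,Y_N\in\mathbb R^m$. It requires that $\psi_o(Y_{i_1},\dots,Y_{i_r})$ hold for all indices $i_1,\dots,i_r$. Here $o$ is the order type of the indices, including equalities, and each $\psi_o$ is a quantifier-free formula of linear arithmetic.

**Lemma 4.** *It is decidable whether a scheme has solutions of every length. If a fixed scheme does, a rational solution of length $N$ can be computed in time polynomial in $N$. The solutions can be chosen homogeneous: the sign of each atom of the scheme depends only on the order type of the indices, and not on $N$.*

**Theorem 5.** *Asymmetric WFOMI is #P-hard for:*

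*(a) every unary universal theory with arbitrarily long robust matchings;*

*(b) every hierarchical self-join-free clause with arbitrarily long robust joins;*

*(c) every non-hierarchical self-join-free clause whose violation set has nonempty interior.*

*Piecewise constant densities suffice, and in (b) and (c) all ground variables can be independent. Each of the three conditions is decidable.*

Theorems 1 and 2 follow from Theorems 3–5 and Lemma 1.

## 6 RELATED WORK

Feldstein and Belle [2021] compile symmetric hybrid theories with threshold atoms, and de Salvo Braz and O'Reilly [2017] give elimination rules for relational models with interpreted functions. For ground WMI, Zeng et al. [2020] integrate piecewise polynomial messages on tree-shaped primal graphs of bounded diameter. Lemma 1(b) is a multivariate version of that computation, but the groundings that we compile can have complete primal graphs. In symmetric two-variable counting, one linear order is tractable [Tóth and Kuželka, 2023] and two can be $\#\mathrm P_1$-hard [Kuang et al., 2025]. Those results classify languages rather than individual sentences.

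In probabilistic databases, Dalvi and Suciu [2007b] showed that equality joins on uncertain discrete attributes can be #P-hard. Our lower bounds locate that phenomenon inside arithmetic. Olteanu and Huang [2009] identify tractable and hard queries with inequalities when attribute values are known and only the presence of tuples is random. Console et al. [2023] give lower bounds and approximations for queries over numerical values with continuous distributions.

The closest algorithmic precedent is Jørgensen et al. [2012]. They compute exact distributions for LP-type problems on finitely supported random points by enumerating small bases, and they show that the diameter is #P-hard. For continuous distributions they give approximations. Induced matchings also govern the number of maximal independent sets of a graph [Balas and Yu, 1989].

Our proofs borrow the description of polyhedra by cones at their vertices [Lawrence, 1991], symbolic perturbation [Edelsbrunner and Mücke, 1990], and the use of rapidly growing sequences to decide Ramsey-type statements [Bukh and Matoušek, 2014].

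## 7 CONCLUSION

For object-specific piecewise polynomial weights, we have determined which unary universal theories and which self-join-free clauses of linear arithmetic can be integrated in polynomial time, assuming $\mathrm{FP}\ne\#\mathrm P$. The exponents depend on the sentence and can be very large, so practical compilers will need sharper bounds. Our lower bounds do not apply to symmetric weights, under which some of the hard sentences become tractable. A natural next step is a common generalisation of the two theorems, allowing repeated symbols of arbitrary arity.

## References

E. Balas and C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks*, 19, 1989.

V. Belle, A. Passerini, and G. Van den Broeck. Probabilistic inference in hybrid domains by weighted model integration. In *IJCAI*, 2015.

B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal*, 163, 2014.

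A. Bulatov and M. Grohe. The complexity of partition functions. *Theoretical Computer Science*, 348, 2005.

M. Console, L. Libkin, and L. Peterfreund. Querying incomplete numerical data: Between certain and possible answers. In *PODS*, 2023.

N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB Journal*, 16, 2007a.

N. Dalvi and D. Suciu. Management of probabilistic data: Foundations and challenges. In *PODS*, 2007b.

N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM*, 59, 2012.

R. de Salvo Braz and C. O'Reilly. Exact inference for relational graphical models with interpreted functions: Lifted probabilistic inference modulo theories. In *UAI*, 2017.

H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Transactions on Graphics*, 9, 1990.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

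J. Feldstein and V. Belle. Lifted reasoning meets weighted model integration. In *UAI*, 2021.

E. Gribkoff, G. Van den Broeck, and D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *UAI*, 2014.

H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 190, 2019.

A. Jørgensen, M. Löffler, and J. M. Phillips. Geometric computations on indecisive and uncertain points. arXiv:1205.0273, 2012.

Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.

J. Lawrence. Polytope volume computation. *Mathematics of Computation*, 57, 1991.

D. Olteanu and J. Huang. Secondary-storage confidence computation for conjunctive queries with inequalities. In *SIGMOD*, 2009.

J. Tóth and O. Kuželka. Lifted inference with linear order axiom. In *AAAI*, 2023.

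L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8, 1979.

G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *KR*, 2014.

Z. Zeng, P. Morettin, F. Yan, A. Vergari, and G. Van den Broeck. Scaling up hybrid probabilistic inference with logical and arithmetic constraints via message passing. In *ICML*, 2020.

## APPENDIX

Besides Ramsey's theorem and first-order compactness, we use five published results.

- Every sufficiently large family of sets of bounded size contains a *sunflower* of $N$ sets, that is, sets whose pairwise intersections all coincide [Erdős and Rado, 1960].
- A Boolean function of degree $m$ has an input at which at least $\sqrt m$ single-bit flips change its value [Huang, 2019].
- Counting perfect matchings is #P-hard [Valiant, 1979].
- Let $A$ be a symmetric nonnegative rational matrix of rank greater than 2 whose graph is connected and bipartite. Computing $\sum_\sigma\prod_{ij\in E(G)}A_{\sigma(i)\sigma(j)}$ for an input graph $G$ is #P-hard [Bulatov and Grohe, 2005].
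- Computing the probability of a non-hierarchical Boolean conjunctive query without self-joins on tuple-independent databases is #P-hard [Dalvi and Suciu, 2007a].

### A PROOF OF LEMMA 1

(a) A $(v,S)$-circuit becomes a $(v,S')$-circuit for any $S'\supseteq S$ if we add $S'$ to all its sets. It is already a $(v,S')$-circuit if $S'\subseteq S$ and $S\setminus S'\subseteq\mathrm{sub}(v)$. The constant 1 has a circuit with one term at each level, and hence so does every step function of the blocks in $S$.

Linear combinations concatenate terms. For a product, multiply out. The term $(j,l)$ has the set $S_j\cup S'_l$, the factor $c_jc'_l$, and the children $E_{j,v'}E'_{l,v'}$, which are computed recursively. Widths at most add, and the size stays polynomial.

(b) Let $I(E)$ be the weighted integral of a $(v,S)$-circuit over the blocks in $\mathrm{sub}(v)\setminus S$. This set is the disjoint union of $S_j\setminus S$ and the sets $\mathrm{sub}(v')\setminus S_j$. Therefore
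$$I(E)=\sum_j\int c_j\prod_{x\in S_j\setminus S}w_x\prod_{v'}I(E_{j,v'})\ dz_{S_j\setminus S}.$$
Every function here has boundedly many real arguments. Represent it by a rational hyperplane arrangement with one polynomial on each open cell.

To add or multiply polynomially many such functions, overlay their arrangements. In fixed dimension the number of cells, the degrees and the coefficient lengths remain polynomial.

To integrate out one variable, project the hyperplanes parallel to its axis and the pairwise intersections of the other hyperplanes. Over each resulting cell the other hyperplanes have a fixed order. The integral is then a sum of antiderivatives evaluated at affine limits. It is finite because the weights have bounded support.

Each operation takes polynomial time, and the operations are nested to bounded depth. ∎

### B PROOF OF THEOREM 3

We assume that $z$ is *generic*: none of the finitely many nonzero affine forms in $z$ that arise below vanishes. This excludes a null set.

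Let $\varepsilon$ be a positive infinitesimal. Every quantity below is a rational affine function of $z$, called its *real part*, plus a rational polynomial in $\varepsilon$ without constant term. For generic $z$, its sign is that of the real part unless the real part is identically zero. In that case the sign is a known constant. Comparisons are therefore step functions.

A *ground atom* is an atom of $\psi$ with objects substituted for its variables. It *depends* on an object if that object's coefficient vector is nonzero after collecting terms.

**States.** A state consists of:

- a set $K$ of *pinned* objects and a disjoint set $\Lambda$ of *free* objects, all other objects being deleted;
- disjoint pairs $(p_1,t_1),\dots,(p_m,t_m)$ of pinned objects;
- two positions for each $p_l$, indexed by $\pm1$ and depending only on the blocks in $K$ and on $\varepsilon$. The position $-1$ may be "absent".

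Every other object $i\in K\cup\Lambda$ has the single position $z_i$.

A *placed tuple* is a $k$-tuple of objects in $K\cup\Lambda$, with one non-absent position chosen for each object in it. For $\sigma\in\{\pm1\}^m$, it is *$\sigma$-admissible* if $p_l$ has position $\sigma_l$ whenever the tuple contains both $p_l$ and $t_l$. Put
$$f_\sigma=\mathbf 1[\text{no }\sigma\text{-admissible placed tuple lies in }P],\qquad \Phi=\sum_\sigma\sigma_1\cdots\sigma_m\,f_\sigma .$$
Initially all objects are free, $m=0$, and $\Phi=\mathbf 1[z\models\Delta]$. Steps 1–3 express $\Phi$ through states with $m+1$ pairs. Step 4 shows that $\Phi=0$ when $m$ is large.

**Step 1: representatives.** In each atom of $\psi$, substitute a point $x$ for some variables, pinned positions for others, and $0$ for the rest, in all possible ways. The resulting forms that are nonconstant in $x$ divide space into *cells*. The number of cells is bounded in terms of $|K|$. These forms have nonzero real parts at every free object.

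For $R\subseteq\Lambda$, let $E_R$ indicate that $R$ consists of the last free object of each occupied cell. This means that the members of $R$ lie in distinct cells, and that every other free object shares a cell with a later member of $R$. Conditional on $K\cup R$, this is a product over the other objects, so $E_R$ is a circuit of bounded width. Moreover $\sum_RE_R=1$, where $R$ ranges over sets of bounded size.

Write $\Phi[\Lambda']$ for $\Phi$ with free set $\Lambda'$, and let $\Lambda_p=R\cup\{i\in\Lambda:i\ge p\}$. Telescoping gives
$$\Phi=\sum_RE_R\Big(\Phi[R]+\sum_{p\in\Lambda\setminus R}\big(\Phi[\Lambda_p]-\Phi[\Lambda_p\setminus\{p\}]\big)\Big). \tag{3}$$
The term $\Phi[R]$ is a step function of boundedly many blocks. Fix one of the differences, and distinguish cases according to the member $r\in R$ that shares a cell with $p$.

**Step 2: a path from $p$ to $r$.** The linear parts of the forms defining cells come from a finite set that depends only on $\psi$. Fix a subdivision of $\mathbb R^d$ into rational simplicial cones on which none of these linear parts changes sign.

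Distinguish cases according to the cone containing $z_r-z_p$. If its generators are $v_1,\dots,v_d$, then $z_r-z_p=\sum_j\mu_jv_j$, with $\mu_j>0$ linear in $z_r-z_p$. Let $\xi$ be a vector of $d$ distinct powers of $\varepsilon$, higher than all powers used so far. Move $p$ along the segments
$$z_p+\xi+\sum_{h<j}\mu_hv_h+s\,v_j,\qquad 0\le s\le\mu_j,\quad j=1,\dots,d .$$
Every form defining the cells is monotone along this path, so the path stays in one cell. By genericity, replacing $z_p$ by $z_p+\xi$ changes no sign. Because $\xi$ uses new powers, no ground atom that depends on $p$ vanishes at an endpoint of a segment.

The difference in (3) is therefore
$$\big(\Phi\text{ with }p\text{ at }z_r+\xi\big)-\big(\Phi\text{ without }p\big)-\sum\big(\text{jumps of }\Phi\text{ along the path}\big). \tag{4}$$

On each segment, list the zeros $s^*$ of all ground atoms of placed tuples that vary along it. Merge zeros that are identical as expressions in $z$ and $\varepsilon$. There are polynomially many, and for generic $z$ their values are distinct. The jump at $s^*$ contributes when $0<s^*<\mu_j$. It equals the value at $s^*+\eta$ minus the value at $s^*-\eta$, where $\eta$ is a still higher power of $\varepsilon$.

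**Step 3: each difference is a state.** For each contributing jump we find a free object $t\ne p$ on which all ground atoms vanishing at $s^*$, among those that vary along the segment, depend.

Pinned positions do not involve free blocks. So for a free object $t\notin\{p,r\}$, such an atom depends on $t$ exactly when the expression $s^*$ involves $z_t$. If there is such a $t$, choose it. Otherwise choose $t=r$. This is valid because an atom that depends on no free object other than $p$ has constant sign on the cell.

Now pin $p$, $r$ and the at most $k$ other free objects involved in $s^*$. Add the pair $(p,t)$, and give $p$ the positions at $s^*\pm\eta$. A placed tuple that does not contain $t$ has the same truth value at both positions. Hence the new $f_{(\sigma,b)}$ equals the old $f_\sigma$ with $p$ at position $b$. The new $\Phi$ is thus the jump.

For the first difference in (4), pin $p$ and $r$ and add the pair $(p,r)$. Let position $+1$ be $z_r+\xi$ and position $-1$ be absent. By genericity, a placed tuple containing $p$ but not $r$ keeps its truth value when $r$ replaces $p$. So $f_{(\sigma,-1)}$ equals the old $f_\sigma$ without $p$, and the new $\Phi$ is again the required difference.

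**Step 4: termination.** Suppose $\Phi\ne0$ at a generic $z$, with $m>k^2$. Then $\sigma\mapsto f_\sigma$ has degree $m$. By Huang's theorem, some $\sigma$ has a set $I$ of at least $\sqrt m$ sensitive coordinates.

If $f_\sigma=0$, a violating tuple stays admissible under all but at most $k$ flips. So $f_\sigma=1$. For each $l\in I$ choose a violating placed tuple $\tau_l$ that becomes admissible when $\sigma_l$ is flipped. It contains $t_l$, and it contains $p_l$ at position $-\sigma_l$.

Give each pair one of three modes, independently and uniformly:

- *keep*: $p_l$ has position $\sigma_l$ and $t_l$ is present;
- *drop*: $p_l$ has position $-\sigma_l$ and $t_l$ is deleted;
- *active*: $p_l$ has position $-\sigma_l$ and $t_l$ is present.

Call $l\in I$ *good* if it is active, no other pair meeting $\tau_l$ is active, and all objects of $\tau_l$ are present at the positions that $\tau_l$ uses. At most $k$ pairs meet $\tau_l$. By admissibility, either *keep* or *drop* is suitable for each of them other than $l$. So $l$ is good with probability at least $3^{-k}$.

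Fix modes with at least $3^{-k}\sqrt m$ good pairs, and change all other active pairs to *drop*. In the resulting family, every tuple that contains no good pair is $\sigma$-admissible and hence not in $P$. For good $l$, the violating tuple $\tau_l$ is present and meets no other good pair. The good pairs therefore form a matching, with the remaining objects as background.

To see that it is robust, take a ground atom that depends on some object. If it depends on no $p_l$, it is nonzero by genericity. Otherwise take the largest $l$ such that it depends on $p_l$. If the atom varies along the segment used for $p_l$, its value contains an uncancelled multiple of the $\eta$ of that round. If not, or if $p_l$ is at the end of its path, the value contains an uncancelled power from the $\xi$ of that round. All these atoms are thus nonzero, and a small real $\varepsilon$ gives a robust matching.

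Since robust matchings have bounded length, $\Phi=0$ almost everywhere once $m$ exceeds a constant. The recursion has bounded depth and polynomial branching, and each round pins boundedly many objects. Lemma 1(a) assembles the circuit. ∎

### C PROOFS FOR HIERARCHICAL CLAUSES

**Proof of Lemma 2.** Choose a minimal subinstance $D'$ with $F(D')=F(D)$. For each non-root leaf $t$ of $D'$, there is a point $p_t\in F(D')\setminus F(D'-t)$. Choose an embedding $e_t$ with $(e_t,p_t)\in P$. This embedding must use $t$.

If $D'$ is large, it has many leaves with a common label $u_1$. By the sunflower lemma, $N\ge2$ of their embeddings form a sunflower, where $N$ grows with $|D'|$. The labels at which these embeddings agree form a cut, which does not contain $u_1$. Number its branches in $T$ so that $C_0=T_u$ and $u_1\in C_1$.

Choosing one of the $N$ embeddings on each branch other than $C_0$ again gives an embedding in $D'$. If the choice on $C_1$ is not $e_t$, the result avoids $t$. It then cannot lie in $P$ together with $p_t$. So the points $(e_t,p_t)$ form a join of length $N$, which bounds $|D'|$. ∎

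**Proof of Lemma 3.** Suppose $F\ne F'$ have the same vertices and the same germs there. Let $p$ be an extreme point of the convex hull of the closure of their symmetric difference. Let $h$ be the difference of the indicators of their germs at $p$.

Then $h\ne0$, because $p$ is in the closure of the symmetric difference. Since the hull is a polytope, $h$ is supported in a cone $\{x:\lambda(x)\ge\|x\|\}$ for some linear form $\lambda$.

The germs at $p$ differ, so $p$ is a vertex of neither set. The germs are thus invariant along lines $\mathbb Rv$ and $\mathbb Rv'$, and we may take $\lambda(v),\lambda(v')\ge0$. For all $x,a,b$,
$$h(x)=h(x-av)+h(x-bv')-h(x-av-bv').$$
Take $a$ large, and then $b$ much larger. The three points on the right have large norm and $\lambda$-value at most $\lambda(x)$, so they lie outside the cone. Hence $h=0$, a contradiction. ∎

**Proof of Theorem 4.** We first modify $P$. Let $\xi=(\varepsilon,\varepsilon^2,\dots)$, and replace $P$ by
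$$\{y:\ y+\xi\in P\text{ for all small }\varepsilon>0\}.$$
This set is semilinear and differs from $P$ only on the hyperplanes of atoms. So the indicator of $\Delta$ changes only on a null set. A join of the new set, shifted by $\xi$ for small $\varepsilon$, is a join of the old set at whose combinations no nonconstant atom vanishes. It is therefore robust. Hence *all* joins of the new $P$ have bounded length.

Next add $H$ as a coordinate of the root and intersect $P$ with the box of radius $H$. Combinations of points of a box stay in the box, so joins remain bounded.

We prove the following by induction on $|T|$.

*Claim.* Let $P$ be semilinear, with joins of bounded length and a bounded section at every root value. The root may have any dimension. Let $v$ be a ground node corresponding to the root of $T$, and let $\theta$ be an affine function of a bounded set $S$ of blocks. Then one can construct in polynomial time a $(v,S)$-circuit of bounded width that indicates, almost everywhere, that no embedding of $T$ at $v$ with root value $\theta$ lies in $P$.

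If $T$ is a single node, the indicator is a step function.

If the root has one child $u$, take the product over the ground children $v'$ of $v$ labelled $u$. For each, apply induction to $T_u$ with root value $(\theta,z_{v'})$. Joins for this tree are joins of $P$.

Otherwise choose a child $u$. Let $D$ be the ground instance of $T'$ at $v$, with root value $\theta$, and put $F=F(D)$. We must indicate that no embedding of $T_u$ below $v$ lies in $F$.

*Candidates.* The set $F$ is a union of faces of an arrangement, with one hyperplane per atom and embedding. A vertex of $F$ is a vertex of this arrangement. By Lemma 2, $F$ therefore has at most $\kappa$ vertices, for a constant $\kappa$.

Each vertex of the arrangement is an affine function of $\theta$ and boundedly many blocks below $v$. Let $\mathcal V$ be the set of these functions of $z$, with identical functions merged. It has polynomial size. For almost every $z$, its members take distinct values.

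*Testing germs.* The normals of the hyperplanes come from a fixed finite set. So there are finitely many possible germs, and a germ is determined by which of finitely many fixed rational directions $\delta$ it contains. Define a set on $T'$ by
$$P^\delta=\{((\theta,q),e):\ (\theta,e,q+\varepsilon\delta)\in P\text{ for all small }\varepsilon>0\}.$$
The direction $\delta$ is outside the germ of $F$ at $q$ exactly when no embedding lies in $P^\delta$.

The sections of $P^\delta$ are bounded. A join of $P^\delta$ gives a join of $P$: add $T_u$ to the cut, with value $q+\varepsilon\delta$ for a small $\varepsilon$. By induction and Lemma 1(a), each statement "the germ of $F$ at $q\in\mathcal V$ is $\gamma$" has a circuit.

*Testing $T_u$.* Let $\gamma=(\gamma_1,\dots,\gamma_l)$ be a list of $l\le\kappa$ germs. Define $P^\gamma$ on the tree consisting of the root and $T_u$. It contains $((\theta,q_1,\dots,q_l),p)$ if some instance $B$ with at most $M$ nodes and root value $\theta$ satisfies two conditions:

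- $F(B)$ has exactly the vertices $q_1,\dots,q_l$, with germs $\gamma_1,\dots,\gamma_l$;
- $p\in F(B)$.

By quantifier elimination, $P^\gamma$ is semilinear. By Lemma 3, each nonempty section equals a single $F(B)$. It is thus a union of at most $M^{|T|}$ sections of $P$, each with the values on $T'$ fixed.

In a join of $P^\gamma$, at least a fraction $M^{-|T|}$ of the points lie in one of these sections. Adding $T'$ to the cut makes those points a join of $P$. So induction applies to $P^\gamma$.

*Inclusion–exclusion.* For $U\subseteq\mathcal V$, let $q_1,\dots,q_l$ be the members of $U$ that are vertices of $F$, and let $\gamma$ list their germs. Let $G(U)$ indicate that no embedding with root value $(\theta,q_1,\dots,q_l)$ lies in $P^\gamma$.

By Lemmas 2 and 3, $G(\mathcal V)$ is the desired indicator. For $|U|\le\kappa$, the function $G(U)$ has a circuit, obtained by summing over the possible germs at the members of $U$.

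For almost every fixed $z$, the set function $G$ depends on at most $\kappa$ members of $\mathcal V$. Its Möbius coefficients therefore vanish on sets of size greater than $\kappa$, and
$$G(\mathcal V)=\sum_{V\subseteq\mathcal V,\ |V|\le\kappa}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}\,G(U).$$
This sum has polynomially many terms. Each conditions on boundedly many additional blocks in $\mathrm{sub}(v)$. The finitely many sets $P^\delta$ and $P^\gamma$ do not depend on the input. This proves the claim and the theorem. ∎

### D PROOFS OF HARDNESS AND DECIDABILITY

**Proof of Lemma 4.** Add a coordinate that must be positive and equal in all $Y_i$, and multiply every constant term by it. All atoms are now linear forms. At the end we divide by this coordinate.

A *template* is a formal sequence
$$Y_i=\sum_k a_k(i)\,w_k+\sum_l b_l\,w'_l ,$$
with at most $m$ terms in each sum and $w_k,w'_l\in\mathbb R^m$, together with a linear order on the symbols $a_k(i)$ and $b_l$. The comparison of $a_k(i)$ with $a_l(j)$ may depend only on $k$, $l$ and the sign of $i-j$. The comparison of $a_k(i)$ with $b_l$ may depend only on $k$ and $l$. The sign of a linear combination of symbols is the sign of the coefficient of its largest symbol with nonzero coefficient.

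There are finitely many comparison tables, and a table defines a linear order if it does so on three indices. For a given table, the sign of an atom depends only on the order type of its indices. Satisfying the scheme is then a semilinear condition on the vectors $w_k,w'_l$. So it is decidable whether a satisfying template exists, and if one does, there is a rational one.

Given a rational template and $N$, replace the symbols with indices in $[N]$, in increasing order, by $L,L^2,L^3,\dots$. Each atom involves boundedly many symbols, with coefficients from a fixed finite set. So a large constant $L$ preserves all signs. This gives a homogeneous solution with $O(N)$ bits per coordinate.

It remains to show that solutions of every length yield a template. Subsequences of solutions are solutions. By Ramsey's theorem and compactness, there is an ordered real vector space $V$ with a solution $(Y_i)_{i\in\mathbb Q\cap[0,1]}$ in $V^m$ that is *indiscernible*. This means that the sign of every real linear form in $Y_{i_1},\dots,Y_{i_l}$ depends only on the order type of the indices.

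Write $a\gg b$ if $|a|>\rho|b|$ for every real $\rho$. Every $Y\in V^m$ has an expansion $\sum_k\alpha_kw_k$ with at most $m$ terms, real vectors $w_k$, and positive $\alpha_1\gg\alpha_2\gg\cdots$. To obtain it, let $\alpha_1$ be the largest absolute value of a coordinate. Let $w_1$ be the real vector for which all coordinates of $Y-\alpha_1w_1$ are $\ll\alpha_1$. The remainder has one more zero coordinate, and we repeat. Each $\alpha_k$ is a real linear form in $Y$. These forms and the vectors $w_k$ are determined by the signs of the real linear forms at $Y$.

By indiscernibility, the same forms and vectors serve all differences with $i<j$:
$$Y_j-Y_i=\sum_k\big(\beta_k(j)-\beta_k(i)\big)w_k .$$
Here $\beta_k(i)$ is a linear form in $Y_i$ and increases with $i$. For each $k$, indiscernibility leaves two cases.

- For all $i<j<l$ we have $\beta_k(l)-\beta_k(j)\ge\beta_k(j)-\beta_k(i)$. Inserting many indices between $j$ and $l$ strengthens $\ge$ to $\gg$. Put $a_k(i)=\beta_k(i)-\beta_k(0)$. Then $a_k(j)\gg a_k(i)$ for $0<i<j<1$.
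- The reverse strict inequality always holds. Put $a_k(i)=\beta_k(1)-\beta_k(i)$ and negate $w_k$. In the same way, $a_k(i)\gg a_k(j)$ for $0<i<j<1$.

The vector $Y_i-\sum_ka_k(i)w_k$ does not depend on $i$ and is a linear function of $Y_0$ and $Y_1$. Expand it as $\sum_lb_lw'_l$.

We check that, for indices in $(0,1)$, any two distinct symbols are comparable under $\gg$.

- For two of the $b_l$, this holds by construction.
- Suppose $a_k(i)$ had the same magnitude as $b_l$, or as $a_l(j)$ with $j\ne i$. By indiscernibility, so would $a_k(i')$ for $i'$ near $i$. But $a_k(i)$ and $a_k(i')$ have different magnitudes.
- If $k\ne l$ fall under the same case, then $a_k(i)$ and $a_l(i)$ are distinct coefficients in the expansion of $Y_i-Y_0$ or of $Y_1-Y_i$.
- If they fall under different cases, equal magnitude at one $i$ would imply equal magnitude at all $i$. This is impossible, as one magnitude increases and the other decreases.

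By indiscernibility, the comparisons depend only on order types. We have obtained a satisfying template. ∎

**Proof of Theorem 5(a).** Perturb a robust matching so that every ground atom that depends on some point is nonzero. For each pair, choose a violating tuple within the pair and the background. This tuple contains both points of the pair.

Pass to a sunflower of these sets of points, all of equal size, and discard all other points. Let $c$ list the common part, and let $y_i$ list the rest of the $i$th set, starting with $p_i,t_i$. The sequence $Y_i=(c,y_i)$ satisfies the following scheme:

- $c$ is the same for all $i$, and the family $(c,y_i)$ is inconsistent;
- no $k$-tuple of points that contains no pair lies in $P$;
- every ground atom that depends on some point is nonzero.

Conversely, a solution is a robust matching. There are finitely many choices for the lengths of $c$ and $y_i$. So Lemma 4 decides the condition and constructs matchings of length $N$ in polynomial time. Evaluating the polynomially many ground atoms gives a radius, of polynomial bit length, within which the points can move without changing a sign.

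Let $G=(V,E)$ be a graph, and take a matching of length $|V|+|E|$. Give each edge a pair, and assign one point of the pair to each endpoint. Give each vertex one point of a further pair of its own.

Create one object for each background point, distributed uniformly on a small cube around it. Create one object for each vertex. For each incident edge, this object lies with probability $x$ in the cube around its assigned point. With the remaining probability it lies in the cube around its own point.

The theory fails exactly when both endpoints of some edge choose that edge. By inclusion–exclusion, its probability is
$$\sum_{W\text{ a matching of }G}(-x^2)^{|W|}.$$
Interpolation at rational values $0<x<1/|V|$ recovers the number of perfect matchings. ∎

**Proof of Theorem 5(b).** A *mixture* of the points of a join takes each coordinate from any one of them. A robust join can be perturbed so that no nonconstant atom vanishes at a mixture. Conversely, a join with this property is robust.

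For each of the finitely many cuts and numberings of branches, these requirements form a scheme. Lemma 4 decides the condition and supplies homogeneous joins. Below, giving a variable a value means distributing it uniformly on an interval around that value, small enough to preserve all signs at mixtures.

Let $G=(V,E)$ be a bipartite graph. Take a join of length $N=|V|+3s$. Use its indices in the following order: $s$ spare indices, the left vertices, $s$ spare indices, the right vertices, and $s$ spare indices. In a sufficiently large ground tree, create one copy of the cut with values $c$. Attach the following copies of branches.

- For each $b\ge1$ and $i\in[N]$, attach a copy of $C_b$ with values $y_i^b$. If $b=1$ and $i$ is a vertex, make one guard of this copy false with probability $1/2$. Let $\sigma_i\in\{0,1\}$ be the truth value of that guard.
- For each edge $ij$ with $i<j$, attach a copy of $C_0$. Each of its coordinates independently takes its value from $y_i^0$ or $y_j^0$, with equal probability. One guard is instead made false with probability $1-\rho$, where $\rho$ is chosen below.

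All other ground variables are negative. An embedding that leaves the constructed part reaches a leaf with a false guard, so it causes no violation. All ground variables are independent.

Fix an edge $ij$ whose guard is true, and fix its coordinate choices. By homogeneity, whether it forms a point of $P$ with the copies $i_1,\dots,i_s$ depends only on the order type of $(i,j,i_1,\dots,i_s)$, provided their guards are true.

Every such order type can be realised using only $i$, $j$ and spare indices. An order type with $i_1\notin\{i,j\}$ is therefore always available. One with $i_1=i$ is available exactly when $\sigma_i=1$, and likewise for $j$.

Consequently the edge causes a violation with probability $\rho\,h(\sigma_i,\sigma_j)$, for a function $h$ that depends on neither the edge nor $G$. For each choice of coordinates, the violation is monotone in $\sigma_i$ and $\sigma_j$. By Definition 3, the choice that takes every coordinate from $y^0_i$ violates exactly when $\sigma_i=1$, and likewise for $j$. So $h$ is strictly increasing in each argument.

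Given $\sigma$, the edges are independent. With $g=1-\rho h$, we get
$$\Pr(\Delta)=2^{-|V|}\sum_\sigma\prod_{ij\in E}g(\sigma_i,\sigma_j).$$
As a $2\times2$ matrix, $g$ has determinant
$$-\rho\,(h_{00}+h_{11}-h_{01}-h_{10})+\rho^2(h_{00}h_{11}-h_{01}h_{10}).$$
If this vanished at both $\rho=1/2$ and $\rho=1/3$, both coefficients would vanish. Then $\{h_{00},h_{11}\}=\{h_{01},h_{10}\}$, which contradicts strict monotonicity. So we can fix $\rho$ such that $g$ is positive and has rank 2.

The matrix $A=\begin{pmatrix}0&g\\g^{\mathsf T}&0\end{pmatrix}$ has rank 4, so its partition function is #P-hard. That function vanishes on non-bipartite graphs and is multiplicative over components. On a connected bipartite graph, it is the sum of two expressions $2^{|V|}\Pr(\Delta)$, one for each choice of the left side. This completes the reduction. ∎

**Proof of Theorem 5(c).** Choose a rational open box inside $P$. Distribute every ground variable uniformly on the corresponding side of the box, except that each guard is made false with an arbitrary given probability. Then $\Pr(\Delta)$ is one minus the probability of $\exists\mathbf x\bigwedge_iR_i(\mathbf x_i)$ on an arbitrary tuple-independent database. This is #P-hard by the theorem of Dalvi and Suciu. Being hierarchical is a syntactic property, and having nonempty interior is expressible in linear arithmetic. ∎

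**Proof of Corollary 1.** (a) Take a robust matching and perturb it into general position. For each pair choose a violating tuple within that pair and the background. If the matching is long, two pairs $i\ne j$ violate the same conjunct, with $p_i$ and $p_j$ in the same argument position. Suppose $p_i$ contributes at least as much as $p_j$ to violating the inequality. Replacing $p_j$ by $p_i$ in the $j$th tuple gives a violation that contains no pair, a contradiction.

(b) In a long join, two points $i\ne j$ satisfy the same conjunction. Suppose $y_i^0$ is at least as favourable as $y_j^0$ for its one inequality across blocks, if there is one. Then $(c;y_i^0,y_j^1,\dots,y_j^s)\in P$, a contradiction.

Theorems 3 and 4 and Lemma 1 now apply. ∎
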